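# How Much Rank Can Local Observable Patterns Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive relational models reduce the rank of a tensor factorization by letting observable patterns explain part of the data. Common patterns are local: they score only pairs of entities that are close in the observed graph. They therefore cannot reduce the rank below the largest rank $f$ of a block between two distant sets of entities. We show that this is essentially the only obstruction. If the radius of the patterns is multiplied by $t\ge 3$, rank $O(f^{1+O(1/t)})$ suffices, independently of the graph and of the numbers of entities and relations. In particular, rank $10f^2$ suffices at three times the radius, and rank $O(f)$ at $O(\log f)$ times the radius. The decompositions can be computed in polynomial time. We also show that the threshold three, the order $1/t$ of the exponent, and the logarithm are all optimal.

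## 1 Introduction

The cost of a relational factorization such as RESCAL [13] grows quickly with its rank. Nickel, Jiang and Tresp [12] showed that simple relations can force this rank to be large. Their *additive relational effects* model (ARE) addresses the problem by writing an adjacency tensor as

$$\mathbf R\times_1A\times_2A+\mathbf M\times_3W. \tag{1}$$

The first term has slices $AR_kA^\top$, and the number of columns of $A$ is the rank of the model. The *oracle tensor* $\mathbf M$ holds the scores of observable patterns, which are weighted by $W$. The experiments in [12] show large savings in rank. The rank bounds there, and later bounds such as [4, 18], concern factorizations without an oracle.

We ask how much rank an oracle can save. Every oracle in the experiments of [12] vanishes on pairs at distance greater than two in the observed graph. The same holds for the Jaccard and Adamic/Adar scores. Path features [9], chain-shaped Horn clauses and truncated Katz scores vanish beyond a larger radius. If two sets of entities are further apart than this radius, the factorization must express the block between them unaided. Our question is whether the converse holds: if all such blocks have low rank, can local patterns reduce the whole tensor to low rank?

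This is a completion problem in which the entries at nearby pairs are free. Comparing a completion with its fully specified blocks goes back to factor analysis, where only the diagonal is free [1]. Exact formulas for the completion rank exist for special patterns [5, 20], but the general problem is NP-hard [15], and the specified blocks alone do not bound the answer. Musco et al. [11] obtain approximate completions at a rank that depends on the communication complexity of the pattern. Results on almost invariant subspaces [8, 16] give a linear bound for a single matrix with free diagonal blocks. With the operator norm in place of rank, the question becomes whether quasi-local operators can be approximated by local ones. This holds on spaces with property A [17] and fails on spaces containing expanders [14].

We show that for rank the converse holds on every graph, and we determine the order of the trade-off between rank and radius. We know of no earlier bound of this kind that is independent of the graph. Section 2 proves the upper bounds, section 3 turns them into an algorithm, and section 4 shows that they are tight.

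**Preliminaries** Let $\mathcal V$ be a set of $N$ entities and $\mathbf X$ the observed adjacency tensor. Let $d$ be the path distance in the graph that joins two entities whenever $\mathbf X$ relates them in either direction. The tensor to be expressed is $\mathbf Y\in\mathbb R^{N\times N\times K}$. Our upper bounds hold for every metric $d$, with infinite distances allowed.

*Row* $i$ of a tensor $\mathbf Z$ is the vector $(z_{ijk})_{j,k}$, and *column* $j$ is $(z_{ijk})_{i,k}$. The rows and the columns span spaces of dimensions $r_1(\mathbf Z)$ and $r_2(\mathbf Z)$, the first two components of the multilinear rank. The *block* $\mathbf Z[S,T]$ is obtained by setting all entries with $(i,j)\notin S\times T$ to zero. Products with matrices and transposes are taken slice by slice.

**Definition 1.** *A matrix or tensor is $\rho$-local if it vanishes at all pairs $(i,j)$ with $d(i,j)>\rho$. The additive rank $\text{a-rank}_\rho(\mathbf Y)$ is the least rank of a model (1) that equals $\mathbf Y$ and has a $\rho$-local oracle.*

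**Definition 2.** *Sets $S,T\subseteq\mathcal V$ are $\rho$-separated if $d(i,j)>\rho$ for all $i\in S$ and $j\in T$. The far rank $\text{f-rank}_\rho(\mathbf Y)$ is the largest value of $r_1(\mathbf Y[S,T])$ or $r_2(\mathbf Y[S,T])$ over such pairs.*

We measure tensors by their *size* $s=r_1+r_2$. Size is subadditive and does not increase under multiplication by a matrix on either side. The least RESCAL rank of $\mathbf Z$ is the dimension of the sum of the row and column spaces of all its slices, so it lies between $\max(r_1,r_2)$ and $s$.

We write $\mathbf Z\equiv_\delta\mathbf Z'$ if the difference is $\delta$-local. Multiplying both sides by a $\gamma$-local matrix turns $\equiv_\delta$ into $\equiv_{\delta+\gamma}$. If $\mathbf Y\equiv_\delta\mathbf Z$, then the oracle $\mathbf M=\mathbf Y-\mathbf Z$ shows that $\text{a-rank}_\delta(\mathbf Y)\le s(\mathbf Z)$.

## 2 On the Rank That Local Patterns Leave Behind

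Our main result bounds the additive rank from both sides by the far rank.

**Theorem 1.** *There are absolute constants $c_1,c_2$ such that for all $\mathbf X$, $\mathbf Y$, $\rho>0$ and $t\ge3$, with $f=\text{f-rank}_\rho(\mathbf Y)$,*

$$\text{a-rank}_\rho(\mathbf Y)\ge f\qquad\text{and}\qquad\text{a-rank}_{t\rho}(\mathbf Y)\le\min\left\{10f^2,\;c_1f^{1+c_2/t}\right\}.$$

*In particular, for $f\ge1$, rank $O(f)$ suffices at radius $(3+\log_2 f)\rho$.*

The lower bound holds because the factorized term must equal $\mathbf Y$ on every $\rho$-separated block. If $f=0$, then $\mathbf Y$ is itself $\rho$-local. We therefore assume $f\ge1$ and rescale $d$ so that $\rho=1$. "Separated" now means 1-separated, and $S^+$ denotes the set of entities within distance 1 of $S$.

The lemmas below use only that all separated blocks have $r_1,r_2\le f$. They therefore also apply to blocks of $\mathbf Y$ and to their transposes.

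We first confine the problem to the neighborhoods of a few entities, using the pivoting argument of skeleton decompositions [6].

**Lemma 1.** *There is a set $P$ with $|P|\le2f$ such that, for $O=\mathcal V\setminus P^+$, we have $\mathbf Y[O,O]\equiv_1\mathbf Z$ with $s(\mathbf Z)\le2f$.*

*Proof.* Start with $S=T=\varnothing$. As long as possible, add one entity to $S$ and at most one to $T$, keeping the pair separated and the rows indexed by $S$ linearly independent on the columns $T$. At termination $|T|\le|S|\le f$. Put $P=S\cup T$.

For $i\in O$, the pair $(S\cup\{i\},T)$ is separated. By maximality there are unique coefficients $u_{ip}$ such that

$$y_{ijk}=\sum_{p\in S}u_{ip}\,y_{pjk}$$

for all $j\in T$ and all $k$. If $j\in O$ and $d(i,j)>1$, then $(S\cup\{i\},T\cup\{j\})$ is separated too. A relation of the same form thus holds on $T\cup\{j\}$, and by uniqueness it has the same coefficients. Hence $\mathbf Y[O,O]\equiv_1U\,\mathbf Y[S,O]$, where $U=(u_{ip})$ is padded with zeros. Since $(S,O)$ is separated, the right side has size at most $2f$. □

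**Lemma 2.** *For every $P\subseteq\mathcal V$:*

*(a) $\mathbf Y[P^+,\mathcal V]\equiv_3\mathbf Z$ for a tensor with $s(\mathbf Z)\le2f|P|$;*

*(b) $\mathbf Y[P^+,\mathcal V]\equiv_3G\,\mathbf Y[I,\mathcal V]$ for a 2-local matrix $G$ and a set with $|I|\le f|P|$.*

*Proof.* Partition $P^+$ into cells $C_p\subseteq\{p\}^+$, $p\in P$, and let $T_p=\{j:d(p,j)>2\}$. Each pair $(C_p,T_p)$ is separated, and every entity outside $T_p$ is within distance 3 of every entity of $C_p$. Thus $\mathbf Z=\sum_p\mathbf Y[C_p,T_p]$ proves (a).

For (b), select in each cell at most $f$ rows that span the rows of $\mathbf Y[C_p,T_p]$. Let $I$ collect them, and let $G$ hold the coefficients that express each row, on $T_p$, through the selected rows of its cell. Cells have diameter at most 2. □

With $P$ and $O$ from lemma 1, write

$$\mathbf Y=\mathbf Y[O,O]+\mathbf Y[P^+,\mathcal V]+\mathbf Y[O,P^+]. \tag{2}$$

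Lemma 2(a) applies to the second term and, after transposition, to the third. This gives

$$\text{a-rank}_3(\mathbf Y)\le2f+8f^2\le10f^2. \tag{3}$$

To improve on (3), many neighborhoods must share their latent components. The next lemma achieves this when the neighborhoods are disjoint. For a single matrix it follows, up to the constant, from [8, 16]. We give a direct proof that controls both modes of a tensor.

**Lemma 3.** *Let $C_1,\dots,C_n$ be sets at pairwise distance greater than 2, with union $S$. Some tensor of size at most $22f$ agrees with $\mathbf Y[S,\mathcal V]$ outside $\bigcup_uC_u\times C_u^+$.*

*Proof.* The sets $D_u=C_u^+$ are disjoint. Write $\doteq$ for equality outside $\bigcup_uC_u\times D_u$. For an index set $\Sigma$ with complement $\bar\Sigma$, let $C_\Sigma$ and $D_\Sigma$ be the corresponding unions. The pair $(C_\Sigma,D_{\bar\Sigma})$ is separated, so

$$\kappa(\Sigma):=r_1(\mathbf Y[C_\Sigma,D_{\bar\Sigma}])\le f.$$

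Choose $\Sigma$ so that moving a single index to the other side does not increase $\kappa(\Sigma)+\kappa(\bar\Sigma)$.

For $u\in\bar\Sigma$, let $e_u$ be the dimension that the rows of $C_u$ add to the rows of $C_\Sigma$ on the columns $D_{\bar\Sigma\setminus\{u\}}$. Fix a column basis of the mode-1 unfolding of $\mathbf Y[C_\Sigma,D_{\bar\Sigma}]$, and let $\alpha_u$ count its members $(j,k)$ with $j\in D_u$. Fix a row basis of $\mathbf Y[C_{\bar\Sigma},D_\Sigma]$, and let $\beta_u$ count its members in $C_u$. Then

$$\kappa(\Sigma\cup\{u\})\ge\kappa(\Sigma)-\alpha_u+e_u,\qquad\kappa(\bar\Sigma\setminus\{u\})\ge\kappa(\bar\Sigma)-\beta_u.$$

The choice of $\Sigma$ gives $e_u\le\alpha_u+\beta_u$, and hence $\sum_ue_u\le2f$. Selecting $e_u$ suitable rows from each $C_u$ yields

$$\mathbf Y[S,D_{\bar\Sigma}]\doteq L\,\mathbf Y[C_\Sigma,D_{\bar\Sigma}]+G\,\mathbf Y[I,D_{\bar\Sigma}], \tag{4}$$

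where $L$ is some matrix, $|I|\le2f$, and $G$ is supported on $\bigcup_uC_u\times C_u$. The same holds with $\Sigma$ and $\bar\Sigma$ exchanged. Adding the two identities shows that $\mathbf Y[S,S^+]$ is $\doteq$ to a tensor with $r_1\le6f$.

This conclusion used only that the $C_u$ are disjoint, that the $D_u$ are disjoint, and that $\kappa\le f$. We may therefore apply it to $\mathbf Y[I,D_{\bar\Sigma}]$ with rows and columns exchanged. We obtain $\mathbf E\doteq\mathbf Y[I,D_{\bar\Sigma}]$ with $r_2(\mathbf E)\le6f$. Setting its rows outside $I$ to zero also gives $r_1(\mathbf E)\le2f$.

Multiplication by $G$ preserves $\doteq$, so we can substitute $\mathbf E$ in (4). The right side then has size at most $2f+8f$. The other half costs another $10f$, and the separated block $\mathbf Y[S,\mathcal V\setminus S^+]$ costs $2f$. □

Covering a set by families as in lemma 3 can require logarithmically many families, and paying for each would lose a logarithmic factor in the rank. We use such a cover only as an intermediate step. It lets us reduce the number of rows, given any one of many candidate sets $S^g$. The proof combines ball growing [3, 10] with a deterministic version of the idea, familiar from matroid sampling [7], that a sample leaves little unspanned.

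**Lemma 4.** *Let $b\ge256$ be an integer, let $|I|\le\min\{n,b^{26}f\}$, and put $\Delta=4\log_bn$ and $q=b^5$. There are a tensor $\mathbf Z$ with $s(\mathbf Z)\le22b^2f$, a set $I'\subseteq I$ with $|I'|\le b^{13}f$, and sets $S^1,\dots,S^q\subseteq I$ such that:*

*(a) every entity lies in $(S^g)^+$ for at most $b^2$ indices $g$;*

*(b) $\mathbf Z[S^g,\mathcal V]$ agrees with $\mathbf Y[S^g,\mathcal V]$ on the columns outside $(S^g)^+$;*

*(c) for every $g$ there are a matrix $L$ and a $\Delta$-local matrix $G$ with*

$$\mathbf Y[I,\mathcal V]\equiv_{\Delta+1}L\,\mathbf Z[S^g,\mathcal V]+G\,\mathbf Y[I',\mathcal V].$$

*Proof.* Start with all of $I$ active. Choose an active entity, and let $B(x)$ be the set of active entities within distance $x$ of it. Take the least integer $h\ge0$ with $|B(2h+2)|\le b|B(2h)|$. Minimality gives $b^h\le n$. Make $B(2h)$ a cluster, deactivate $B(2h+2)$, and continue until nothing is active. The clusters have diameter at most $\Delta$, are at pairwise distance greater than 2, and cover at least a $1/b$ fraction of $I$.

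Repeat this on the uncovered entities, for $b^2$ passes in total. At most $b^{26}e^{-b}f\le f$ entities remain uncovered. Apply lemma 3 to each pass and let $\mathbf Z$ be the sum of the resulting tensors. Its size is at most $m=22b^2f$, and its rows in a cluster $C$ agree with those of $\mathbf Y$ outside $C^+$.

Now distribute the clusters, one at a time, among initially empty groups $S^1,\dots,S^q$. For the current cluster $C$ and each $g$, mark a smallest subset of $C$ whose rows in $\mathbf Z$, together with the rows already in group $g$, span all rows of $C$. Assign $C$ to a group for which this subset is largest. The number of marks is at most $q$ times the resulting increase in the dimension of that group's row space. Every group has final dimension at most $m$, so at most $q^2m$ entities are marked. Let $I'$ consist of the marked and the uncovered entities. Then

$$|I'|\le22b^{12}f+f\le b^{13}f.$$

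Within one pass the sets $C^+$ are disjoint, which proves (a). Part (b) holds by construction. For (c), every row of $\mathbf Z$ in a cluster $C$ is a combination of rows in $S^g$ and marked rows in $C$. Replacing this row and these marked rows by the rows of $\mathbf Y$ affects only columns in $C^+$. These are within distance $\Delta+1$ of every entity of $C$. On the uncovered entities, let $G$ be the identity. □

The set $I'$ does not depend on $g$. We can therefore iterate lemma 4 first and choose the groups afterwards. The next lemma chooses them so that all iterations together cost only $3f$.

**Lemma 5.** *Let $a\ge256$ be an integer, $|I|\le n$ and $\tau=\log_an$. Then*

$$\mathbf Y[I,\mathcal V]\equiv_{8\tau+1}\mathbf Z+G\,\mathbf Y[I',\mathcal V],$$

*where $s(\mathbf Z)\le3f$, the matrix $G$ is $8\tau$-local, and $I'\subseteq I$ has at most $a^{13}f$ elements.*

*Proof.* Let $\ell\ge1$ be least with $|I|\le a^{13\cdot2^\ell}f$, and put $b_h=a^{2^{\ell-h}}$ for $1\le h\le\ell$. Since $b_h^{13}=b_{h+1}^{26}$, we can apply lemma 4 successively with $b_1,\dots,b_\ell$. This produces tensors $\mathbf Z_1,\dots,\mathbf Z_\ell$ and sets $I=I_1\supseteq\dots\supseteq I_{\ell+1}=I'$ with $|I'|\le a^{13}f$. The radii $\Delta_h=4\tau\,2^{h-\ell}$ sum to at most $8\tau$.

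For any choice of one group $S_h$ in each round, substituting the identities of lemma 4(c) into each other gives the required identity, with

$$\mathbf Z=\sum_hL_h\,\mathbf Z_h[S_h,\mathcal V]$$

for some matrices $L_h$. It remains to choose the groups so that $s(\mathbf Z)\le3f$.

For a tensor $\mathbf U$, let $F(\mathbf U)\subseteq\mathbb R^{\mathcal V\times[K]}\oplus\mathbb R^{\mathcal V}$ be the direct sum of the span of its rows and the span of its fibers $(u_{ijk})_j$. Then $\dim F(\mathbf U)=s(\mathbf U)$. We say that the coordinates $(j,k)$ and $j$ are *located* at the entity $j$. Define

$$E_h=\sum_{g\le h}F(\mathbf Z_g[S_g,\mathcal V])+\sum_{g>h}F(\mathbf Z_g),\qquad0\le h\le\ell.$$

The space $E_h$ depends only on the first $h$ choices, and $E_0\supseteq\dots\supseteq E_\ell\supseteq F(\mathbf Z)$.

An *information set* of a subspace is a set $\Omega$ of coordinates such that restriction to $\Omega$ maps the subspace bijectively onto $\mathbb R^\Omega$. Fix an information set $\Omega_0$ of $E_0$. Given $\Omega_{h-1}$, lemma 4(a) and averaging over the $b_h^5$ groups provide a group $S_h$ such that at most $b_h^{-3}|\Omega_{h-1}|$ coordinates of $\Omega_{h-1}$ are located in $S_h^+$. Restriction to $\Omega_{h-1}$ is injective on $E_h$, so $E_h$ has an information set $\Omega_h\subseteq\Omega_{h-1}$. Continue in this way up to $h=\ell$.

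Let $w=\dim E_\ell=|\Omega_\ell|$ and $S=\bigcup_hS_h$. By lemma 4(b), the restriction of $E_\ell$ to the coordinates located outside $S^+$ lies in $F(\mathbf Y[S,\mathcal V\setminus S^+])$. This block is separated, so at most $2f$ coordinates of $\Omega_\ell$ are located outside $S^+$. Every other coordinate of $\Omega_\ell$ is located in some $S_h^+$ and belongs to $\Omega_{h-1}$. Moreover,

$$|\Omega_{h-1}|\le w+\sum_{g\ge h}22b_g^2f\le w+44b_h^2f.$$

It follows that

$$w\le2f+\sum_hb_h^{-3}\left(w+44b_h^2f\right)\le2f+\frac{2w}{a^3}+\frac{88f}{a}.$$

Since $a\ge256$, we get $s(\mathbf Z)\le w\le3f$. □

*Proof of theorem 1.* Fix an integer $a\ge256$ and put $\tau=\log_a(2f^3)$. We reduce the second term of (2) first along its rows and then along its columns. Lemmas 2(b) and 5 give

$$\mathbf Y[P^+,\mathcal V]\equiv_3G_1\mathbf Y[I,\mathcal V],\qquad\mathbf Y[I,\mathcal V]\equiv_{8\tau+1}\mathbf Z_1+G_2\mathbf Y[I',\mathcal V],$$

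with $I'\subseteq I$ and $|I|\le2f^2$. The part of $\mathbf Y[I',\mathcal V]$ outside the columns $(I')^+$ is a separated block, of size at most $2f$. For the remaining part, the transposed lemmas give

$$\mathbf Y[I',(I')^+]\equiv_3\mathbf Y[I',J]H_1,\qquad\mathbf Y[I',J]\equiv_{8\tau+1}\mathbf Z_2+\mathbf Y[I',J']H_2,$$

with $|J|\le f|I'|\le2f^3$. Here $G_1,H_1$ are 2-local, $G_2,H_2$ are $8\tau$-local, $s(\mathbf Z_1),s(\mathbf Z_2)\le3f$, and $|I'|,|J'|\le a^{13}f$.

After substitution, the second term of (2) is $\equiv_{16\tau+5}$ to a tensor of size at most $8f+2a^{13}f$. The third term is handled in the same way after transposition, and the first by lemma 1. Therefore

$$\text{a-rank}_{16\tau+5}(\mathbf Y)\le18f+4a^{13}f\le5a^{13}f. \tag{5}$$

For $t>630$, take $a=\max\{256,\lceil(2f^3)^{16/(t-5)}\rceil\}$. Then $16\tau+5\le t$ and

$$a^{13}\le256^{13}f^{624/(t-5)}\le256^{13}f^{630/t}.$$

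For $3\le t\le630$, use (3) and $f^2\le f^{1+630/t}$. This proves the theorem with $c_1=5\cdot256^{13}$ and $c_2=630$. □

**Discussion** Theorem 1 gives the counterpart, for additive models, of the *marriedTo* example of [12]. Without an oracle, each marriage costs a latent component. With a local oracle, the relevant quantity is the largest number of marriages that can be split across two separated sets at the same time, since this is the far rank of the relation.

The constants in (5) are large because we removed every logarithmic factor. Allowing one gives moderate constants: for each integer $h\ge0$,

$$\text{a-rank}_{(8h+3)\rho}(\mathbf Y)\le2f+44f\left(1+(2f)^{1/(h+1)}\ln2f\right). \tag{6}$$

To see this, run the ball growing of lemma 4 on $P$, with steps of length 4 and growth factor $b=(2f)^{1/(h+1)}$. The clusters have radius at most $4h$, and $\lfloor b\ln2f\rfloor+1$ passes cover $P$. Replace each cluster by the union of its cells $C_p$ from lemma 2. Within a pass, these unions have diameter at most $8h+2$ and pairwise distance greater than 2. Applying lemma 3 to each pass, for both of the last two terms of (2), gives (6).

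## 3 Computing the Additive Decomposition

Computing $\text{a-rank}_1$ includes arbitrary minimum-rank matrix completion, up to a factor of two in the rank. It suffices to let the observed graph be the bipartite graph of the missing entries. By parity, radius 2 frees no further entry of that matrix. From three times the radius on, however, the proof of theorem 1 gives an efficient algorithm.

**Corollary 1.** *Given $\mathbf X$, $\mathbf Y$, $\rho$, $t\ge3$ and an integer $1\le f\le N$, a deterministic algorithm using polynomially many arithmetic operations returns one of the following:*

*(a) a $\rho$-separated block certifying that $\text{a-rank}_\rho(\mathbf Y)>f$;*

*(b) an exact ARE model of $\mathbf Y$ with a $t\rho$-local oracle and rank at most $\min\{10f^2,c_1f^{1+c_2/t}\}$.*

*Proof.* The greedy procedure of lemma 1 takes at most $N$ steps. The local search of lemma 3 increases an integer between $0$ and $2N$ at every step. In lemma 5, the minimality of $\ell$ implies $b_1=a$ or $b_1^{13}<|I|$, so the numbers of rounds, passes and groups are polynomial. All other steps are distance computations and Gaussian elimination.

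The construction uses the bound $r_1,r_2\le f$ only for separated blocks that it exhibits explicitly. We test each of them and return it if the bound fails. Otherwise we obtain $\mathbf Z\equiv_{t\rho}\mathbf Y$ of the stated size. Let $A$ be an orthonormal basis of the sum of the row and column spaces of its slices. Set $R_k=A^\top Z_kA$ and $\mathbf M=\mathbf Y-\mathbf Z$, and let $W$ be the identity. □

Suppose that some ARE model of rank $r\ge1$ with a $\rho$-local oracle expresses $\mathbf Y$. Trying $f=1,2,\dots$ then finds a model of rank at most $10r^2$ at radius $3\rho$, and one of rank $O(r)$ at radius $(3+\log_2r)\rho$.

## 4 Tightness of the Bounds

The losses in theorem 1 are already necessary for a single binary relation.

**Theorem 2.** *Let $\rho\ge1$ be an integer.*

*(a) For every $n$ there are an observed graph and a relation $Y$ consisting of $n$ marriages such that $\text{f-rank}_\rho(Y)\le2$ and $\text{a-rank}_\delta(Y)\ge n$ for all $\delta<3\rho$.*

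*(b) There is an absolute constant $c_3>0$ such that, for all integers $t\ge3$ and $f\ge1$, some observed graph and binary matrix $Y$ satisfy $\text{f-rank}_\rho(Y)\le f$ and*

$$\text{a-rank}_{t\rho}(Y)\ge c_3\max\left\{f^{1+1/(4t)},\ \left(\frac f{\ln ef}\right)^{1+1/(t-1)}\right\}.$$

*Proof.* It suffices to treat $\rho=1$. For larger $\rho$, replace each observed edge by a path of length $\rho$ and let $Y$ vanish on the new entities. This multiplies all distances between old entities by $\rho$.

(a) Let $u_i$ be married to $v_i$ for $1\le i\le n$, and observe an edge between $u_i$ and $v_j$ exactly when $j<i$. A separated pair $(S,T)$ cannot have $u_i,u_j\in S$ and $v_i,v_j\in T$ for $i\ne j$, and the same holds with $S$ and $T$ exchanged. Hence $Y[S,T]$ has at most two nonzero entries.

For $j\ge i$, the entities $u_i$ and $v_j$ are nonadjacent and lie on opposite sides of a bipartite graph, so their distance is at least 3. After subtracting any $\delta$-local matrix with $\delta<3$, the submatrix on the rows $u_i$ and columns $v_j$ is triangular with unit diagonal. It has rank $n$.

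(b) Put

$$D=\left(\frac f{64\ln ef}\right)^{1/(t-1)}.$$

Since $f/\ln ef=\Omega(\sqrt f)$, we have $D=\Omega(f^{1/(2t)})$, with an absolute implied constant. If $D<2$, both terms of the maximum are $O(f)$. An empty observed graph and a relation of $f$ disjoint directed edges then suffice.

Suppose that $D\ge2$, and let $N=\lfloor fD/(4\ln eD)\rfloor$. Since $D\le f$, we have $N\ge8D^t$. Draw a graph on $N$ entities with independent edges of probability $D/N$. The probability that it has a separated pair of sets of size $f$ is at most

$$(eN/f)^{2f}e^{-Df^2/N}\le(eD)^{2f}(eD)^{-4f}<\tfrac12.$$

The expected number of ordered pairs at distance at most $t$ is at most $N\sum_{j=0}^tD^j\le N^2/4$. By Markov's inequality, some graph has no such separated pair and has $m\ge N^2/2$ ordered pairs at distance greater than $t$. On this graph every matrix has far rank below $f$.

We finish with a counting argument as in [2]. By Warren's theorem [19], $m$ real quadratic polynomials in $v\le m$ variables have at most $(8em/v)^v$ strict sign patterns. This is less than $2^m$ when $v\le m/10$. Apply it to the polynomials $(UV^\top)_{ij}-\frac12$ at the $m$ distant pairs, where $U$ and $V$ have $\lfloor N/40\rfloor$ columns. Some binary assignment to these pairs is then not realized by any matrix of rank at most $N/40$. (If $N<40$, any nonzero assignment will do.) For this $Y$,

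$$\text{a-rank}_t(Y)\ge\frac N{40}=\Omega\!\left(\frac{fD}{\ln eD}\right).$$

The first claimed bound follows from $D/\ln eD=\Omega(\sqrt D)$, and the second from $\ln eD\le\ln ef$. □

Part (a) shows that no function of the far rank bounds the additive rank below three times the radius. Part (b) shows that a guarantee of rank $O(f)$ requires $t=\Omega(\log f)$. More generally, for every $\lambda$ above an absolute constant, theorems 1 and 2 show that the least factor in the radius that guarantees rank at most $\lambda f$ is

$$\Theta\!\left(1+\frac{\log f}{\log\lambda}\right).$$

## 5 Concluding Remarks

Blocks between distant sets of entities determine how much rank local patterns leave to the factorization, up to a constant factor in the rank and an unavoidable logarithmic factor in the radius. Like the bounds of [12], ours concern what a model can express. The lower bound applies to every local heuristic, whereas the upper bound chooses its oracle with knowledge of $\mathbf Y$ and makes no claim about learning it from $\mathbf X$.

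The exact exponent for a fixed $t$ remains open. Up to logarithmic factors, theorem 2 and equation (6) place it between $1+1/(t-1)$ and $1+8/(t+5)$ for $t=3,11,19,\dots$
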